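\documentclass[11pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\ts}{^{\sf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{How far the generalized Fellner-Schall update can overshoot: finite sample bounds with sharp constants for Gaussian additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wood and Fasiolo showed that, asymptotically, their generalized Fellner-Schall update does not overshoot the maximum of a Gaussian restricted likelihood. Their theorem needs a single smoothing parameter with a non-overlapping penalty, a fixed basis, a strong signal in every basis direction and a start close to the optimum. We relax these restrictions as follows. (i) Let all smoothing parameters, and optionally the residual variance, be updated together, for any design and any overlapping penalties. If the Gaussian mixed model is correct, then with high probability the local overshoot at an interior REML estimate is at most the number of parameters divided by the smallest effective degrees of freedom, times a logarithmic factor. The bound holds at every sample size and its tail constant is optimal. (ii) For an arbitrary true mean and known variance the bound is $1/8$, plus a concurvity term and a sampling term. The $1/8$ is optimal and the concurvity term cannot be omitted. (iii) For the update of one parameter we give a deterministic bound, valid from every starting value, which contains the earlier theorem. (iv) For a single penalty with eigenvalues growing like $i^{1/\kappa}$, a large enough basis, known variance and a truth with finite non-zero penalty, the iteration asymptotically crosses the optimum at most once and has convergence rate $\kappa^2$. Local bounds for non-Gaussian likelihoods are given under further conditions.
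\end{abstract}

\section{Introduction}

The subject of this paper is the length of the steps taken by the generalized Fellner-Schall method of \cite{wf}. The method estimates smoothing parameters by iterating an explicit formula, and it is often run with no control of step length \citep[see][]{krause}. This is efficient only if the steps do not jump far past the optimum. We ask how far past it they can go.

Consider an additive model written in mixed model form,
\begin{equation}
y = X\beta+\epsilon,\qquad \beta\sim N(0,\sigma^2S_\lambda^-),\qquad \epsilon\sim N(0,\sigma^2I_n). \label{model}
\end{equation}
Here $S_\lambda=\sum_j\lambda_jS_j$, the $S_j$ are non-zero and positive semi-definite, the $\lambda_j$ are positive, and the prior is flat on the null space of $S_\lambda$. The penalties may overlap, as they do for tensor product and adaptive smooths. The $n\times p$ matrix $X$ need only be such that $X\ts X+S_\lambda$ is invertible. With $\hat\beta=(X\ts X+S_\lambda)^{-1}X\ts y$, the update is
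\begin{equation}
\lambda_j^*=\frac{\sigma^2d_j}{\hat\beta\ts S_j\hat\beta},\qquad
d_j=\lambda_j\left[\tr(S_\lambda^-S_j)-\tr\{(X\ts X+S_\lambda)^{-1}S_j\}\right]. \label{update}
\end{equation}
If $\sigma^2$ is unknown it is first replaced by $\|y-X\hat\beta\|^2/d_0$, where $d_0=n-\tr\{(X\ts X+S_\lambda)^{-1}X\ts X\}$. If it is known we scale $y$ so that $\sigma^2=1$.

Let the $m$-vector $\rho$ contain the $\rho_j=\log(\lambda_j/\sigma^2)$, together with $\rho_0=-\log\sigma^2$ when $\sigma^2$ is estimated. By a \emph{fixed point} we mean a finite $\hat\rho$, with all $m$ of the $d_j$ positive, that the update leaves unchanged. Equivalently, it is a stationary point of the log restricted likelihood $l_r$ with positive $d_j$. Let $J$ be the Jacobian of $\rho\mapsto\rho^*$ there, so that $\rho^*-\hat\rho=J(\rho-\hat\rho)$ to first order. A negative eigenvalue of $J$ means that an error along its eigenvector is carried to the far side of $\hat\rho$. So define the \emph{local overshoot}
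$$
\omega=\max\{0,\ -(\text{smallest real part of an eigenvalue of }J)\}.
$$

For non-overlapping penalties the update is found in \cite{harville77}, \cite{fellner}, \cite{schall} and \cite{mackay}. The general form is due to \cite{wf}. A closely related method is given by \cite{sop}, who interpret $d_j$ as the effective degrees of freedom belonging to the $j$th penalty. When each coefficient has its own variance, \cite{balaji} show by majorization that the update does not decrease the likelihood. That does not settle our question, because a step may increase the likelihood and yet land almost as far from the optimum as it started.

The only direct result on overshoot known to us is Theorem 3 of \cite{wf} (we follow the numbering of the arXiv version). It concerns the update of one $\lambda_j$, attached to its own diagonal block of $S_\lambda$, with $p$ and $\sigma^2$ fixed. It assumes that the signal in every basis direction grows with $n$, and that the scaled penalty eigenvalues have polynomial order. It concludes that, from a start close enough to the optimum, the update either stops short of the optimum or tends to it as $n\to\infty$.

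Our main result covers the simultaneous update that is used in practice, for any $n$, $p$, $X$ and $S_j$. If (\ref{model}) is correct then, with probability at least $1-\delta$, any fixed point that maximizes $l_r$ satisfies
$$
\omega\le\frac{\log(1/\delta)+3m\log\{300n(1+\|\hat\rho\|_\infty)\}}{\theta\, d_{\min}},
$$
where $d_{\min}=\min_jd_j$ and $\theta=1.256\ldots$ is the positive root of $e^\theta=1+2\theta$. The right hand side can be computed from the fit. The smoothing parameters need not be identifiable, and $\theta$ cannot be increased. If the true mean is an arbitrary fixed vector the answer is different: a local overshoot of $1/8$ can persist however large $d_{\min}$ is, and concurvity can raise it towards $1$.

Section \ref{sec.gauss} proves these bounds. It then treats one parameter from an arbitrary starting value, which recovers the theorem of Wood and Fasiolo, and finds the limiting form of the iteration for a growing basis. Section \ref{sec.general} deals with other likelihoods. The examples in section \ref{sec.ex} show that the constants are optimal.

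\section{Why the overshoot is limited}\label{sec.gauss}

It helps to put known and unknown $\sigma^2$ in one form. Let $r=K\ts y$, where the columns of $K$ are an orthonormal basis for the orthogonal complement of $\{X\beta:S_\lambda\beta=0\}$. Then $l_r$ is the log density of $r$, and conditioning the penalized coefficients on $y$ is the same as conditioning them on $r$ \citep{harville74}. Let $\gamma$ contain the coordinates of $\beta$ in the range of $S_\lambda$, followed by $K\ts\epsilon$ if $\sigma^2$ is estimated. Then
$$
\gamma\sim N(0,\Omega^{-1}),\qquad \Omega=\sum_je^{\rho_j}\Omega_j,
$$
for fixed positive semi-definite $\Omega_j$. For a fixed matrix $Z$ we have $r=Z\gamma$ if $\sigma^2$ is estimated, and $r=Z\gamma+K\ts\epsilon$ if it is known. Write $\Sigma$ for the covariance matrix of $r$, and $\hat\gamma$ and $V$ for the mean and covariance matrix of $\gamma$ given $r$. Define
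$$
P_j=e^{\rho_j}\Omega^{-1/2}\Omega_j\Omega^{-1/2},\qquad W=\Omega^{1/2}V\Omega^{1/2},\qquad F=I-W,\qquad z=\Omega^{1/2}\hat\gamma .
$$
Then $\sum_jP_j=I$ and $0\preceq W\preceq I$. Also $F=\Omega^{-1/2}Z\ts\Sigma^{-1}Z\Omega^{-1/2}$ and $z=\Omega^{-1/2}Z\ts\Sigma^{-1}r$, so $\tr F\le n$. In this notation
$$
d_j=\tr(FP_j),\qquad b_j:=z\ts P_jz,\qquad 2\,\partial l_r/\partial\rho_j=d_j-b_j,\qquad \rho_j^*=\rho_j+\log(d_j/b_j).
$$
This includes $j=0$. Indeed $b_0=\|y-X\hat\beta\|^2/\sigma^2$, and when $\sigma^2$ is estimated $F$ is a projection of rank $\dim r$, so subtracting the other $d_j$ from $\dim r$ gives the $d_0$ of the introduction.

Let $D=\operatorname{diag}(d_j)$. For a direction $u\in\mathbb R^m$ put $A=\sum_ju_jP_j$ and
$$
q=z\ts AWAz,\qquad \psi=\tr(AWAF),\qquad \nu=\tr(AWAFW).
$$
Finally, using the Frobenius norm, let
$$
\chi=\max_{u\ne0}\|AW-WA\|_{\rm F}^2/u\ts Du .
$$
We use $\chi$ as a measure of concurvity. It is zero if $m=1$, and more generally if $W$ commutes with every $P_j$, as happens for known $\sigma^2$ and singly penalized terms that are independent a posteriori. The first lemma reduces the problem to a lower bound on $q$.

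\begin{lemma}\label{lem.jac}
At a fixed point $DJ=D+2\nabla^2l_r$ is symmetric, and for every $u$
\begin{gather}
u\ts DJu=u\ts Du-\tr(A^2F)+2q-\psi\ \ge\ 2q-\psi, \label{quad}\\
0\le\nu\le\psi\le\|W\|\,u\ts Du,\qquad 2\nu-\psi\ge-(1/8+3\chi/4)\,u\ts Du. \label{traces}
\end{gather}
Hence the eigenvalues of $J$ are real, $\omega\le\|W\|\le1$, and at a local maximum no eigenvalue exceeds $1$.
\end{lemma}
\begin{proof}
Up to normalization, the law of $\gamma$ given $r$ depends on $\rho$ only through the factor $\exp(-\gamma\ts\Omega\gamma/2)$. So a change $\dot\Omega$ in $\Omega$ produces
\begin{equation}
\dot V=-V\dot\Omega V,\qquad \dot{\hat\gamma}=-V\dot\Omega\hat\gamma. \label{derivs}
\end{equation}
It follows that
$$
\frac{\partial d_j}{\partial\rho_k}=1_{j=k}d_j-\tr(P_jP_k)+\tr(WP_jWP_k),\qquad
\frac{\partial b_j}{\partial\rho_k}=1_{j=k}b_j-2z\ts P_jWP_kz .
$$
At a fixed point $b_j=d_j$, so $(DJ)_{jk}=1_{j=k}d_j+\partial(d_j-b_j)/\partial\rho_k$. This gives the first claim. Since $\tr(A^2)-\tr(WAWA)=\tr(A^2F)+\psi$, it also gives the equality in (\ref{quad}). Next,
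$$
\sum_ju_j^2P_j-A^2=\sum_j(u_jI-A)P_j(u_jI-A)\succeq0,
$$
which is a case of the inequality of \cite{kadison}. Hence $\tr(A^2F)\le u\ts Du$, completing (\ref{quad}). The first part of (\ref{traces}) follows from $0\preceq FW\preceq F$ and $\psi=\tr(WAFA)\le\|W\|\tr(A^2F)$.

For the second part, use an eigenbasis of $W$, with eigenvalues $w_i$, and let $c_{ik}=(w_i+w_k)/2$. Symmetrizing in $i$ and $k$,
\begin{align*}
2\nu-\psi&=\sum_{i,k}A_{ik}^2\,w_k(1-w_i)(2w_i-1)\\
&=\sum_{i,k}A_{ik}^2\left\{(1-c_{ik})c_{ik}(2c_{ik}-1)-(3-2c_{ik})(w_i-w_k)^2/4\right\}.
\end{align*}
As $c(2c-1)\ge-1/8$, this is at least $-\tr(A^2F)/8-3\|AW-WA\|_{\rm F}^2/4$. The last sentence of the lemma follows because $D^{1/2}JD^{-1/2}$ is symmetric and each eigenvalue equals $u\ts DJu/u\ts Du$ at its eigenvector.
\end{proof}

Both $\hat\rho$ and the worst direction $u$ depend on the data, so we shall round them to a grid. The next lemma bounds the cost of this, independently of the conditioning of $X$ and the $S_j$.

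\begin{lemma}\label{lem.round}
Let $T=\max(\tr F,\|z\|^2)$ at some $\rho$. Move every element of $\rho$ and $u$ by at most $h\le1/100$, with $\|u\|_\infty\le1$ before and after. Then each of $q$, $\psi$, $\nu$ and $l_r$ changes by at most $10hT$, and $\tr F$ changes by a factor of at most $e^{3h}$.
\end{lemma}
\begin{proof}
Let $\Omega_u=\sum_ju_je^{\rho_j}\Omega_j$ and $G=\Omega^{-1}-V$. Then $\|z\|^2=\hat\gamma\ts\Omega\hat\gamma$, $\tr F=\tr(G\Omega)$ and
$$
q=\hat\gamma\ts\Omega_uV\Omega_u\hat\gamma,\qquad \psi=\tr(\Omega_uV\Omega_uG),\qquad \nu=\tr(\Omega_uV\Omega_uG\Omega V).
$$
Travel along the segment for time $h$, with every coordinate moving at speed at most one. At any given time, change the coordinates of $\gamma$ so that $\Omega=I$ at that time, which leaves these scalars unaltered. Then $\Omega_u$, $V$, $\dot\Omega$ and $\dot V$ have norm at most $1$, $\|\dot\Omega_u\|\le2$, and $\|\dot{\hat\gamma}\|\le\|z\|$, by (\ref{derivs}). Also $G=F$, and $\dot G=-F\dot\Omega-W\dot\Omega F$ has trace norm at most $2\tr F$.

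By the product rule $\|z\|^2$ and $\tr F$ change at rates of at most three times their own values, so each changes by a factor of at most $e^{3h}$. The rates of change of $q$, $\psi$ and $\nu$ are at most $7\|z\|^2$, $7\tr F$ and $9\tr F$. That of $l_r$ is at most $\sum_j(d_j+b_j)/2=(\tr F+\|z\|^2)/2$. Finally $9e^{0.03}<10$.
\end{proof}

We can now prove the main result. The proof avoids having to show that $\hat\rho$ is near the truth. It computes probabilities as if each grid point were the true parameter, and pays for this with a likelihood ratio. That device, with a weighted union bound, is standard in density estimation \citep{barron}.

\begin{theorem}\label{thm.main}
Let $0<\delta<1$, and for a fixed point $\hat\rho$ let $\eta=\log(1/\delta)+3m\log\{300n(1+\|\hat\rho\|_\infty)\}$.
\begin{enumerate}
\item[(a)] Let $\sigma^2$ be either known or estimated. Suppose that $r$ has a density, and let $l_0$ be its logarithm at the observed $r$. With probability at least $1-\delta$, every fixed point satisfies
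$$
\omega\le\frac{\max\{0,\ \eta+l_0-l_r(\hat\rho)\}}{\theta\,d_{\min}}.
$$
In particular, if (\ref{model}) holds for some parameter value, then on this event $\omega\le\eta/(\theta d_{\min})$ at every fixed point whose likelihood is at least that of the true value.
\item[(b)] Let $\sigma^2=1$ be known and $y\sim N(\mu,I)$, for any $\mu\in\mathbb R^n$. With probability at least $1-\delta$, every fixed point satisfies
$$
\omega\le\frac18+\frac{3\chi}4+4\sqrt{\frac{\eta}{d_{\min}}}.
$$
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cal U$ be the set of $u$ whose elements, together with $0$, lie in an interval of length one. Consider the grid of pairs $(\rho,u)\in\mathbb R^m\times{\cal U}$ whose elements are multiples of $h=1/(100n)$, with weights
$$
\pi(\rho,u)=(201n)^{-m}\prod_j(3+|\rho_j|/h)^{-2}.
$$
The weights sum to less than one, because there are at most $(201n)^m$ values of $u$ and $\sum_{i\in\mathbb Z}(3+|i|)^{-2}<1$.

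Given a fixed point, take an eigenvector $u$ for the smallest eigenvalue of $J$. Scale it so that its elements and $0$ have range exactly one. Then $\|u\|^2\ge1/2$, so
\begin{equation}
u\ts Du\ge d_{\min}/2. \label{norm}
\end{equation}
Rounding each element of $(\hat\rho,u)$ towards zero gives a grid point with $\log\{1/(\delta\pi)\}\le\eta-1$, since $3\log(300/201)>1$. At the fixed point $\|z\|^2=\sum_jb_j=\tr F\le n$. So by Lemma \ref{lem.round} the rounding changes each of $q$, $\psi$, $\nu$ and $l_r$ by at most $0.1$.

(a) We first show that $\|F^{1/2}AW^{1/2}\|\le1/2$ for $u\in\cal U$. There is a $c$ with $|c|\le1/2$ and $\|A-cI\|\le1/2$. For unit vectors $x$ and $x'$, since $F$ and $W$ commute,
\begin{align*}
x\ts F^{1/2}AW^{1/2}x'&=(F^{1/2}x)\ts(A-cI)W^{1/2}x'+c\,(W^{1/2}x)\ts F^{1/2}x'\\
&\le\left(\|F^{1/2}x\|\,\|W^{1/2}x'\|+\|W^{1/2}x\|\,\|F^{1/2}x'\|\right)/2\le1/2,
\end{align*}
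by the Cauchy-Schwarz inequality and $F+W=I$.

Fix a grid point. If its $\rho$ were the true parameter, then $z\sim N(0,F)$. So $q$ would be distributed as $\sum_i\alpha_i\xi_i^2$, with independent standard normal $\xi_i$, $0\le\alpha_i\le1/4$ and $\sum_i\alpha_i=\psi$. By convexity and the definition of $\theta$, $e^{4\theta\alpha}\le1+8\theta\alpha$ on $[0,1/4]$. Hence
$$
\E_\rho\exp\{2\theta(\psi-2q)\}=\prod_ie^{2\theta\alpha_i}(1+8\theta\alpha_i)^{-1/2}\le1 .
$$
Under the actual distribution of $r$, therefore, $\exp\{2\theta(\psi-2q)+l_r(\rho)-l_0\}$ has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$
2\theta(\psi-2q)\le\log\{1/(\delta\pi)\}+l_0-l_r(\rho)
$$
at every grid point. Undoing the rounding costs at most $0.6\,\theta+0.1<1$. So $2\theta(\psi-2q)\le\eta+l_0-l_r(\hat\rho)$ at $(\hat\rho,u)$, and the result follows from (\ref{quad}) and (\ref{norm}).

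(b) At a grid point $z=\Omega^{1/2}VZ\ts r$ and $Z\ts Z=V^{-1}-\Omega$, so $z$ is Gaussian with covariance matrix $FW$. Hence $q=\|W^{1/2}Az\|^2$ is the squared length of a Gaussian vector whose covariance eigenvalues $\alpha_i$ lie in $[0,1/4]$ and sum to $\nu$. Whatever its mean, for $s>0$,
$$
\E e^{-sq}\le\prod_i(1+2s\alpha_i)^{-1/2}\le\exp(-s\nu+s^2\nu/4).
$$
Optimizing Markov's inequality over $s$, as in \cite{laurent}, gives $\Pr(q<\nu-\sqrt{\nu x})\le e^{-x}$. Take $x=\log\{1/(\delta\pi)\}$, apply a union bound and undo the rounding. With probability at least $1-\delta$ we then have, at each $(\hat\rho,u)$,
$$
q\ge\nu-0.2-\sqrt{(\nu+0.1)\eta}\ge\nu-\sqrt{\nu\eta}-\eta/4,
$$
using $\eta>17$. Now (\ref{quad}), (\ref{traces}) and (\ref{norm}) give $\omega\le1/8+3\chi/4+\sqrt{8\eta/d_{\min}}+\eta/d_{\min}$. This implies the result if $\eta\le d_{\min}$. Otherwise the result follows from $\omega\le1$.
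\end{proof}

So for a correct model, and a fixed point that maximizes $l_r$, every eigenvalue of $J$ is in $[0,1]$ or close to zero, with high probability, once $\eta/d_{\min}$ is small. To first order, along each eigenvector the update either stops short of the optimum or almost hits it. This is the dichotomy of Wood and Fasiolo, now for all parameters together.

\subsection{One smoothing parameter, from any starting value}\label{sec.one}

Now let $\sigma^2=1$ be known, and update only $\lambda=\lambda_j$, whose penalty may overlap the others. As in \cite{wf}, suppose that $M=X\ts X+\sum_{i\ne j}\lambda_iS_i$ is invertible. Write $M^{-1/2}S_jM^{-1/2}=U\Lambda U\ts$, where $U$ has $k=\operatorname{rank}(S_j)$ orthonormal columns and $0<\Lambda_1\le\dots\le\Lambda_k$. Let $a=U\ts M^{-1/2}X\ts y$. Writing $d(\lambda)$ for $d_j$, the update is
\begin{equation}
\lambda^*=d(\lambda)/B(\lambda),\qquad B(\lambda)=\hat\beta\ts S_j\hat\beta=\sum_ia_i^2\Lambda_i/(1+\lambda\Lambda_i)^2. \label{one}
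\end{equation}
For a fixed point $\hat\lambda$ of this map, and $\lambda\ne\hat\lambda$, define
$$
R(\lambda)=\frac{\hat\lambda/\lambda^*-1}{\lambda/\hat\lambda-1}.
$$
This is positive exactly when the step from $\lambda$ crosses $\hat\lambda$, and it tends to minus the slope of the map as $\lambda\to\hat\lambda$. Call a set of consecutive indices a \emph{run}.

\begin{theorem}\label{thm.one}
Let $\tau>0$ and $\Delta\ge0$ be such that $\sum_{i\in I}a_i^2\ge\tau|I|-\Delta$ for every run $I$. Then for every fixed point $\hat\lambda$ and every positive $\lambda\ne\hat\lambda$,
$$
R(\lambda)\le\frac1{4\tau\{1+\min(1,\hat\lambda/\lambda)\}}+\frac{2\Delta}{d(\hat\lambda)}.
$$
\end{theorem}
\begin{proof}
Let $t=\lambda/\hat\lambda$, $\varphi=\min(1,1/t)$, $\hat d=d(\hat\lambda)$ and $g(w)=1/\{1+(t-1)w\}$. Let $S$ be the total penalty at the fixed point, and write $\hat\lambda S_j=LL\ts$, where $L$ has $k$ columns. The eigenvalues of $L\ts(X\ts X+S)^{-1}L$ are $w_i=\hat\lambda\Lambda_i/(1+\hat\lambda\Lambda_i)$. Let $v_1\le\dots\le v_k\le1$ be those of $L\ts S^-L$. For $x$ in the range of $S$,
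$$
x\ts(X\ts X+S)^{-1}x=\max_\beta\{2\beta\ts x-\beta\ts(X\ts X+S)\beta\}\le\max_\beta\{2\beta\ts x-\beta\ts S\beta\}=x\ts S^-x .
$$
By monotonicity of eigenvalues, $c_i=v_i-w_i$ lies in $[0,1-w_i]$. Also $\sum_ic_i=\hat d$.

Moving to $\lambda$ adds $(t-1)LL\ts$ to $S$. So, with $g_i=g(w_i)\ge\varphi$,
$$
d(\lambda)=\sum_i\{tv_ig(v_i)-tw_ig_i\}=\sum_ic_ig_i\,tg(v_i).
$$
Let $G=\sum_ic_ig_i\ge\varphi\hat d$. We have $tg(v_i)\ge1$ if $t>1$ and $tg(v_i)\le1$ if $t<1$. In both cases
$$
R(\lambda)=\frac{\hat\lambda B(\lambda)/d(\lambda)-1}{t-1}\le\frac{\hat\lambda B(\lambda)-G}{(t-1)G}.
$$
Now $\hat\lambda B(\lambda)=\sum_ia_i^2w_i(1-w_i)g_i^2$, and the fixed point equation says that $\sum_ia_i^2w_i(1-w_i)=\hat d$. Using $1-g_i=(t-1)w_ig_i$, and setting $h_i=w_i^2(1-w_i)g_i$, we get
\begin{equation}
\frac{\hat\lambda B(\lambda)-G}{t-1}=\sum_ic_ig_iw_i-\sum_ia_i^2h_i(1+g_i). \label{secant}
\end{equation}
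With $x_i=\hat\lambda\Lambda_i$ we have $h_i=x_i^2/\{(1+x_i)^2(1+tx_i)\}\le\varphi$. This is log-concave in $\log x_i$, so each set $\{i:h_i>s\}$ is a run. Therefore
\begin{equation}
\sum_ia_i^2h_i=\int_0^\varphi\sum_{i:h_i>s}a_i^2\,{\rm d}s\ge\tau\sum_ih_i-\Delta\varphi\ge\tau\sum_ic_ig_iw_i^2-\Delta\varphi. \label{layer}
\end{equation}
So (\ref{secant}) is at most
$$
\sum_ic_ig_i\{w_i-(1+\varphi)\tau w_i^2\}+2\Delta\varphi\le\frac{G}{4\tau(1+\varphi)}+2\Delta\varphi,
$$
and division by $G$ completes the proof.
\end{proof}

Theorem 3 of \cite{wf} follows on taking $\Delta=0$ and $\tau=\min_ia_i^2$. Their first assumption, as used in their proof, is that each $a_i^2$ grows like a positive power of $n$, so that $\tau\to\infty$. Near a maximum the step points towards it, and Theorem \ref{thm.one} shows that any step which crosses $\hat\lambda$ has $\lambda^*/\hat\lambda\to1$. The latter holds uniformly over starting values with $\lambda/\hat\lambda=o(\tau)$, and needs neither their second assumption nor a block diagonal penalty.

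The strong signal assumption is restrictive when the basis grows, since most $a_i$ are then mainly noise. But noise alone supplies the condition on runs. Suppose there is only one penalty and $y\sim N(\mu,I)$, so that the $a_i$ are independent normal variables with unit variance. For $0<s<1$ we have $\E\exp(-sa_i^2)\le(1+2s)^{-1/2}\le\exp\{-s(1-s)\}$, and there are at most $k^2$ runs. So, whatever $\mu$ is, with probability at least $1-\delta$ the theorem applies with
\begin{equation}
\tau=1-s,\qquad \Delta=s^{-1}\log(k^2/\delta). \label{runs}
\end{equation}
If $d(\hat\lambda)/\log(2k)\to\infty$, it follows that $R\le1/8+o_p(1)$ for all starts below $\hat\lambda$, and $R\le1/4+o_p(1)$ for all starts.

\subsection{Growing bases, and comparison with the EM algorithm}

When the penalty has a spectrum of spline type, the limiting update can be found exactly. Keep the setting of the previous paragraph: one penalty, $X$ of full column rank and $y\sim N(\mu,I)$. Write $a_i=\alpha_i+\xi_i$, where $\alpha_i=\E a_i$. Fix $0<\kappa<1$ and let $N=n^{\kappa/(1+\kappa)}$.

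\medskip
\noindent{\bf Assumption 1}: $k/N\to\infty$. The ratios $n\Lambda_i/i^{1/\kappa}$, $i\le k$, lie between two positive constants. For every $s>0$ they tend to the same limit $c$ along $i=\lceil sN\rceil$.

\medskip
\noindent{\bf Assumption 2}: The sequence $(\Lambda_i\alpha_i^2)_{i\ge1}$, padded with zeroes, converges in $\ell^1$ to a sequence with sum $\Gamma>0$.

\medskip
\noindent For example, both hold for an orthogonal series model with $k/N\to\infty$, $X\ts X=nI$, penalty $\sum_ii^{1/\kappa}\beta_i^2$, and a fixed true coefficient sequence with finite non-zero penalty. A second derivative penalty in one dimension has $\kappa=1/4$. That $\hat\lambda$ is of order $N$ in such settings is known \citep{wahba,serra}. Our interest is in the iteration.

\begin{theorem}\label{thm.spline}
Under Assumptions 1 and 2, with probability tending to one, $l_r$ has a single stationary point $\hat\lambda$, which is its maximizer, and $\lambda<\lambda^*<\hat\lambda$ for all $\lambda<\hat\lambda$, while $\lambda^*<\lambda$ for all $\lambda>\hat\lambda$. The iteration then converges from every start and crosses $\hat\lambda$ at most once. Moreover the update of $\lambda=t\hat\lambda$ satisfies
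$$
\lambda^*/\hat\lambda\to T(t)=\frac{t}{\kappa+(1-\kappa)t^{1+\kappa}}
$$
in probability, locally uniformly in $t>0$, and $J\to\kappa^2$ in probability.
\end{theorem}
\begin{proof}
Here $d(\lambda)=\sum_i1/(1+\lambda\Lambda_i)$. Since $n=N^{1+1/\kappa}$, dominated convergence gives, for $x>0$,
$$
\frac{d(Nx)}N=\int_0^{k/N}\frac{{\rm d}s}{1+xN\Lambda_{\lceil sN\rceil}}\to\int_0^\infty\frac{{\rm d}s}{1+xcs^{1/\kappa}}=C_0x^{-\kappa},
$$
for a constant $C_0>0$. The functions $d(Nx)/N$ and $B(Nx)$ are analytic for $\operatorname{Re}x>0$, and bounded in modulus by their values at $\operatorname{Re}x$. Vitali's theorem therefore gives $-d'(Nx)\to\kappa C_0x^{-\kappa-1}$. From (\ref{one}),
$$
\E B(\lambda)=\sum_i\alpha_i^2\Lambda_i/(1+\lambda\Lambda_i)^2-d'(\lambda).
$$
At $\lambda=Nx$ the sum tends to $\Gamma$, by Assumption 2 and because $\lambda\Lambda_i\to0$ for each fixed $i$. The weights in (\ref{one}) are at most $1/(4\lambda)$ and $\operatorname{var}(a_i^2)\le4\E a_i^2$, so $\operatorname{var}B\le\E B/\lambda\to0$. Hence
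$$
\lambda^*/\lambda\to C_0/(\Gamma x^{1+\kappa}+\kappa C_0)
$$
in probability. Applying Vitali's theorem along almost surely convergent subsequences, this convergence and that of the derivatives are locally uniform.

The limit has a negative derivative, and equals one at $\hat x=\{(1-\kappa)C_0/\Gamma\}^{1/(1+\kappa)}$. So for any small $\varepsilon>0$, with probability tending to one, $[\varepsilon N,N/\varepsilon]$ contains exactly one fixed point $\hat\lambda$, and $\hat\lambda/N\to\hat x$. Substituting $x=t\hat x$ gives $T$, and $T'(1)=\kappa^2$. The weighted arithmetic-geometric mean inequality gives $T(t)\le t^{\kappa^2}$, so $T(t)<1$ for $t<1$. Together with $T'(1)>0$ and the convergence of derivatives, this proves the stated inequalities on $[\varepsilon N,N/\varepsilon]$.

It remains to treat the two tails. The statements below hold with probability tending to one, and $C$ denotes constants that do not depend on $n$, $\lambda$ or $\varepsilon$.

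Let $\lambda>N/\varepsilon$. By Assumption 2 there is a fixed $i$ with $a_i^2\Lambda_i\ge1/C$, so $1/B\le C(1+\lambda/n)^2$. By Assumption 1, $d\le C\min\{(n/\lambda)^\kappa,n/\lambda\}$. So $\lambda^*/\lambda\le C\varepsilon^{1+\kappa}$ if $\lambda\le n$, and $\lambda^*/\lambda\le C/n$ otherwise. Both bounds are below one for small $\varepsilon$ and large $n$.

Let $\lambda<\varepsilon N$. Put $w_i=\lambda\Lambda_i/(1+\lambda\Lambda_i)$ and $L=\min\{k,\lfloor(n/\lambda)^\kappa\rfloor\}$, so that $L\ge\varepsilon^{-\kappa}N/2$ for large $n$. Since $\lambda\Lambda_i\le C$ for $i\le L$,
$$
L/C\le\sum_i(1-w_i)^2\le d\le CL .
$$
Applying (\ref{runs}), with $s=1/2$ and $\delta=1/n$, to the run $L/2<i\le L$ gives $B\ge L^{1+1/\kappa}/(Cn)$. So $\lambda^*\le CnL^{-1/\kappa}\le C\varepsilon N<\hat\lambda$ for small $\varepsilon$.

To show that $\lambda^*>\lambda$ in this range, fix $s>0$. Chernoff's bound and a union bound give $\sum_{i\in I}\xi_i^2\le(1+s)|I|+O(\log n)$ for all runs. The level sets of $w_i(1-w_i)$ are runs, and $\sum_iw_i(1-w_i)=d-\sum_i(1-w_i)^2\le(1-1/C)d$. Integrating over levels, as in (\ref{layer}), gives
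$$
\sum_i\xi_i^2w_i(1-w_i)\le(1+s)(1-1/C)d+O(\log n).
$$
Also $\sum_i\alpha_i^2w_i(1-w_i)\le\lambda\sum_i\alpha_i^2\Lambda_i\le C\varepsilon d$. Since $\lambda B=\sum_ia_i^2w_i(1-w_i)$ and $a_i^2\le(1+s)\xi_i^2+(1+1/s)\alpha_i^2$,
$$
\lambda/\lambda^*=\lambda B/d\le(1+s)^2(1-1/C)+C\varepsilon(1+1/s)+o(1).
$$
This is below one if first $s$ and then $\varepsilon$ are chosen small. Finally, $l_r'(\lambda)$ has the sign of $\lambda^*-\lambda$, so $\hat\lambda$ is the maximizer. The iterates are eventually monotone and bounded away from $0$ and $\infty$, so they converge to the only fixed point.
\end{proof}

With $\kappa=1/4$, each step near the optimum thus divides the error by about $16$. Since then $T(2)<1$, a start at $2\hat\lambda$ does overshoot, even in the limit.

\cite{wf} prove that the update takes longer steps than EM and than an accelerated EM step. In the present setting the gain can be quantified. The EM step is $\lambda^*=\lambda k/(k-d+\lambda B)$, whose slope at $\hat\lambda$ is $1-(1-J)d/k\to1$. The accelerated step solves $d(\lambda^*)/\lambda^*=B(\lambda)$. By the proof above, the derivatives of $\log d$ and $\log B$ with respect to $\log\lambda$ at $\hat\lambda$ tend to $-\kappa$ and $-\kappa(1+\kappa)$, so the slope of this step tends to $\kappa$. In the limit, one Fellner-Schall step near the optimum is worth exactly two accelerated EM steps.

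\section{Other likelihoods}\label{sec.general}

Let $l(\beta)$ be a log likelihood with three continuous derivatives. Let $\hat\beta$ be a local maximizer of $l(\beta)-\beta\ts S_\lambda\beta/2$, followed smoothly as $\rho_j=\log\lambda_j$ varies, and let $H=-\nabla^2l(\hat\beta)$. The general update of \cite{wf} is (\ref{update}) with $\sigma^2=1$ and with $H$ in place of $X\ts X$. Its fixed points need not maximize the Laplace approximate marginal likelihood, so $\omega$ now measures overshoot of the fixed point itself. Assume that $H\succeq0$ and $H+S_\lambda\succ0$ there. Put $V=(H+S_\lambda)^{-1}$, and on the range of $S_\lambda$ define $W=S_\lambda^{1/2}VS_\lambda^{1/2}$, $z=S_\lambda^{1/2}\hat\beta$ and $P_j=\lambda_jS_\lambda^{-1/2}S_jS_\lambda^{-1/2}$. The other quantities are defined from these as before.

\begin{theorem}\label{thm.general}
(a) If $-\zeta H\preceq\partial H/\partial\rho_k\preceq\zeta H$ for every $k$ at a fixed point, where $\zeta\ge0$, then
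$$
\omega\le\|W\|\left(1+m\zeta\sqrt{d_{\max}/d_{\min}}\right).
$$
(b) Consider a sequence of Poisson or Bernoulli regressions with canonical link, independent responses and fixed $m$. Let the true linear predictor $f\in\mathbb R^n$ have uniformly bounded elements, and write $\hat f=X\hat\beta$. Suppose that at a fixed point
$$
\|\hat f-f\|_\infty+\max_k\|\partial\hat f/\partial\rho_k\|_\infty=o_p(1),\qquad \|\hat f-f\|^2+d_{\max}=O_p(d_{\min}),
$$
that $\|\hat\rho\|_\infty=O_p(\log n)$, and that $\Pr(d_{\min}\ge n^c)\to1$ for some $c>0$. Then $\omega\le1/8+3\chi/4+o_p(1)$.
\end{theorem}
\begin{proof}
The only change to (\ref{derivs}) is an extra term $-V\dot HV$ in $\dot V$. So $J=J_0+E$, where $DJ_0$ is symmetric and satisfies (\ref{quad}), and
$$
E_{jk}=\lambda_j\tr\{V(\partial H/\partial\rho_k)VS_j\}/d_j .
$$
The inequalities (\ref{traces}) are algebraic and remain valid. Since $S_\lambda^{1/2}VHVS_\lambda^{1/2}=WF\preceq\|W\|F$, we have $|E_{jk}|\le\zeta\|W\|$. So $D^{1/2}JD^{-1/2}$ differs from the symmetric matrix $D^{1/2}J_0D^{-1/2}$ by at most $m\zeta\|W\|\sqrt{d_{\max}/d_{\min}}$ in norm. The real parts of its eigenvalues can be below the smallest eigenvalue of $J_0$ by at most this amount. That eigenvalue is at least $-\|W\|$, which proves (a).

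For (b), let $\mu(\cdot)$ be the inverse link, so that $H=X\ts\operatorname{diag}\{\mu'(\hat f_i)\}X$ and $|\mu''|\le\mu'$. We can then take $\zeta=o_p(1)$, so $E$ is negligible. By (\ref{quad}) and (\ref{traces}) it suffices to show that $q\ge\nu-o_p(d_{\min})$ uniformly over $\|u\|_\infty\le1$.

Use tildes for the linear model with known unit variance, the same penalty, and
$$
\tilde X=\operatorname{diag}\{\mu'(f_i)\}^{1/2}X,\qquad \tilde y_i=\mu'(f_i)^{1/2}f_i+\xi_i,\qquad \xi_i=\{y_i-\mu(f_i)\}/\mu'(f_i)^{1/2}.
$$
The $\xi_i$ are independent, with mean zero, unit variance and bounded fourth moments. Subtracting the two sets of penalized score equations at $\hat\rho$ gives
$$
(\tilde X\ts\tilde X+S_\lambda)(\tilde\beta-\hat\beta)=\tilde X\ts e,\qquad
e_i=\frac{\mu(\hat f_i)-\mu(f_i)-\mu'(f_i)(\hat f_i-f_i)}{\mu'(f_i)^{1/2}}.
$$
Hence $\|\tilde z-z\|\le\|e\|=O_p(\|\hat f-f\|_\infty\|\hat f-f\|)=o_p(d_{\min}^{1/2})$.

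Next, $H$ and $\tilde X\ts\tilde X$ agree within factors $1\pm o_p(1)$ in the positive semi-definite order. So do their Schur complements on the range of $S_\lambda$, which we call $Q$ and $\tilde Q$ after scaling by $S_\lambda^{-1/2}$ on each side. The map $Q\mapsto F=I-(I+Q)^{-1}$ is monotone, and $F(tQ)\preceq tF(Q)$ for $t\ge1$, so $F$ and $\tilde F$ agree within the same factors. Thus $F-\tilde F=\tilde W-W$ has norm $o_p(1)$ and trace norm $o_p(d_{\min})$. Since $\|z\|^2=\tr F=O_p(d_{\min})$, both $q-\tilde q$ and $\nu-\tilde\nu$ are $o_p(d_{\min})$, uniformly in $u$.

At non-random $(\rho,u)$ we can write $\tilde q=\|v+L\xi\|^2$, where $v$ and $L$ are non-random, $\|L\|\le1$ and $\|L\|_{\rm F}^2=\tilde\nu\le\tr\tilde F$. Its mean is $\|v\|^2+\tilde\nu$ and its variance is at most $C(\|v\|^2+\tr\tilde F)$, for a constant $C$. With $h=1/\log n$, Chebyshev's inequality gives
$$
\Pr(\tilde q<\tilde\nu-h\tr\tilde F)\le C/(h^2\tr\tilde F).
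$$
Sum this over the points of a grid of spacing $h$ that have $\|\rho\|_\infty\le\log^2n$, $\|u\|_\infty\le1$ and $\tr\tilde F\ge n^c/2$. Their number is at most a power of $\log n$, so the sum tends to zero. By Lemma \ref{lem.round}, with probability tending to one, each $(\hat\rho,u)$ rounds to such a point, and rounding changes $\tilde q$ and $\tilde\nu$ by $O_p(hd_{\min})$. So $\tilde q\ge\tilde\nu-o_p(d_{\min})$, as required.
\end{proof}

Part (a) covers any smooth likelihood in the usual fixed dimension limit. Suppose that the $S_j$ are fixed, $\hat\rho$ and $\hat\beta$ stay bounded, the eigenvalues of $H/n$ stay bounded away from zero, and the third derivatives of $l$ are $O(n)$. Then $\|W\|$ and $\zeta$ are $O(1/n)$ and the $d_j$ stay bounded away from zero, so $\omega=O(1/n)$. Part (b) allows the basis to grow, but its consistency conditions are assumed here and not derived.

\section{Simple extremal examples}\label{sec.ex}

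The first example shows that $\theta$ cannot be increased in Theorem \ref{thm.main}(a). Take a single penalty $S_1=I$ and estimate $\sigma^2$, with true values $\lambda=\sigma^2=1$. Let $XX\ts=\operatorname{diag}(x_i)$, where $x_i$ equals $0$, $1$ and $s^2$ on three groups of sizes $s^2$, $s$ and $s^2$, and let $s\to\infty$. Put $v=e^{-\theta}<1/2$. Let $\cal E$ be the event that the sum of $y_i^2/2$ over the middle group lies in $[sv-1,sv]$. From the $\chi^2_s$ density and $v(1+2\theta)=1$,
$$
-\log\Pr({\cal E})=s(v-1-\log v)/2+O(\log s)=\theta s(1-2v)/2+O(\log s).
$$
Now condition on $\cal E$. Up to a term free of the parameters, $-2l_r$ is the sum over groups of the group size times $t-1-\log t\ge0$, where $t$ is the ratio of the group's mean square to its model variance. This sum is $O_p(s)$ at the truth, and the outer groups have size $s^2$. So the REML estimate is interior with probability tending to one, and consistent.

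Write $\pi_i=\hat\lambda/(\hat\lambda+x_i)$ and $\hat v_i=\hat\sigma^2/\pi_i$, the fitted variance of $y_i$. Then $d_0=\sum_i\pi_i$ and $d_1=\sum_i(1-\pi_i)$ are both $s^2\{1+o_p(1)\}$. The problem splits over observations: for observation $i$, $F$ projects onto the unit vector with residual and coefficient components $\pi_i^{1/2}$ and $(1-\pi_i)^{1/2}$, and $z$ is $y_i/\hat v_i^{1/2}$ times that vector. For $u=(1,-1)\ts$ we have $A^2=I$, and (\ref{quad}) becomes
$$
u\ts DJu=\sum_i4\pi_i(1-\pi_i)(2y_i^2/\hat v_i-1)=-s(1-2v)+o_p(s).
$$
Take $\delta=\Pr({\cal E})/2$. Dividing by $u\ts Du=d_0+d_1$ shows that, given $\cal E$, $\omega\ge\{1-o_p(1)\}\eta/(\theta d_{\min})$. So with any larger constant in place of $\theta$, the bound for the REML estimate would fail with probability greater than $\delta$ for large $s$.

The second example concerns the constants $1/8$ and $1/4$. Take $\sigma^2=1$ known, $X=I_{s+1}$, one penalty $\operatorname{diag}(1/s,1,\dots,1)$, and true mean $(s\sqrt c,0,\dots,0)\ts$. As $s\to\infty$ we have $d/s\to1/(1+\lambda)$ and $B/s\to c+1/(1+\lambda)^2$ in probability, locally uniformly and with derivatives. The limiting update has a fixed point given by $c\hat\lambda(1+\hat\lambda)^2=1$, and
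$$
R(\lambda)=\frac{\hat\lambda}{(1+\hat\lambda)^2}-\frac{\hat\lambda^2}{(1+\hat\lambda)(1+\lambda)}.
$$
For $c=27/16$ we have $\hat\lambda=1/3$ and $\omega\to1/8$, while $\chi=0$ and $\eta/d_{\min}\to0$. For $c=1/4$ we have $\hat\lambda=1$ and $R(\lambda)\to1/4$ as $\lambda\to\infty$. So the $1/8$ in Theorem \ref{thm.main}(b), and both constants following (\ref{runs}), are optimal.

The fixed point in this example is the global maximizer with probability tending to one. To see this, let $w_i=\lambda\Lambda_i/(1+\lambda\Lambda_i)$ and note that $l_r'$ has the sign of
$$
\sum_{i>1}(1-y_i^2w_i)+(1-y_1^2w_1)(1+\lambda)/(1+\lambda/s).
$$
This is positive while $y_1^2w_1\le1$, which forces $\lambda=O_p(1/s)$, and it is strictly decreasing afterwards.

The third example shows that the concurvity term is needed. Take $\sigma^2=1$ known and two coefficient vectors $(\beta_{j0},\dots,\beta_{js})$, $j=1,2$, each with its own identity penalty. Let $s$ observations have model means $L(\beta_{1i}+\beta_{2i})$, $i=1,\dots,s$, and true means zero. Let two more have model means $L\beta_{10}$ and $L\beta_{20}$, and true means $L(1+s/2)^{1/2}$. As $L\to\infty$ the update tends, locally uniformly and with derivatives, to
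$$
\lambda_1^*=\frac{1+s\lambda_2/(\lambda_1+\lambda_2)}{1+s/2},\qquad
\lambda_2^*=\frac{1+s\lambda_1/(\lambda_1+\lambda_2)}{1+s/2}.
$$
This has the fixed point $(1,1)$, where the Jacobian has eigenvalues $0$ and $-s/(s+2)$. By the implicit function theorem there is a nearby fixed point for large $L$, and by Lemma \ref{lem.jac} it is a local maximum of $l_r$. Letting $s$ grow, $\omega$ approaches $1$ although $\eta/d_{\min}\to0$.

\section{Discussion}

In the Gaussian case, when $\eta/d_{\min}$ is small, the worst local overshoot depends on what is true of the data. It is negligible at the REML estimate if the smoothing prior is correct. It is $1/8$ if only the error distribution is correct and $\chi=0$. It can be arbitrarily close to $1$ if the prior is wrong and terms are confounded. So pronounced oscillation near the REML estimate, in a fit where every $d_j$ is large, is evidence against model (\ref{model}).

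The results have limits. The bounds for the simultaneous update are first order statements at a fixed point, and only the one parameter results hold from every starting value. Nothing is claimed for optima with an infinite smoothing parameter, and Theorem \ref{thm.main} is uninformative when some $d_j$ is small. Although $\theta$ is optimal, we have not shown that the term of order $m\log n$ in $\eta$ is necessary. Whether it can be reduced matters for adaptive smooths, which have many smoothing parameters with few degrees of freedom each.

\end{document}
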